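Claude

*Autonomous unpublished manuscript*

# NONPARAMETRIC LOGISTIC REGRESSION WITH THE FISHER INFORMATION PENALTY: NO LOGARITHMS, NO TRUNCATION, AND THE EXACT RISK

ABSTRACT. We consider maximum penalized likelihood estimation of a success probability $p_o$ that may reach zero and one, on an asymptotically uniform design and with a deterministic smoothing parameter. For a truncated estimator, Eggermont and LaRiccia gave Kullback-Leibler rates with a factor $\log n$, and conjectured that this factor is superfluous. We prove the rate $n^{-2/3}$ when $\arcsin\sqrt{p_o}$ has one square integrable derivative, and $n^{-4/5}$ when it has two and satisfies Neumann boundary conditions. This settles the conjecture, with a correction of the boundary conditions that is shown to be necessary. The truncated estimator attains these rates even in the chi-squared distance. In the Kullback-Leibler distance, truncation may be dropped, except when all responses are equal. In the $n^{-4/5}$ case we also find the exact asymptotic risk; when the truncation is negligible, this assumes that the boundary of $\{p_o=0\text{ or }1\}$ has measure zero. The main tools are a stability inequality and a Harnack inequality.

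## 1. INTRODUCTION

The Kullback-Leibler risk of a likelihood estimator is sensitive to those rare samples for which the estimator is much too small somewhere. It is customary to exclude them by bounding the estimator or the unknown function away from zero. This paper shows that in nonparametric logistic regression, the Fisher information penalty supplies the required control by itself.

Let $0\le x_1<\dots<x_n\le1$ be a deterministic design, and write $\langle f\rangle_n=n^{-1}\sum_i f(x_i)$. The design is taken to be asymptotically uniform: for some $A\ge1$ and all absolutely continuous $f$,

$$(1.1)\qquad \Bigl|\langle f\rangle_n-\int_0^1 f\Bigr|\le A\,n^{-1}\|f'\|_1 .$$

The responses $y_1,\dots,y_n\in\{0,1\}$ are independent, with $\mathbb P[y_i=1]=p_o(x_i)$. The negative log-likelihood is

$$(1.2)\qquad L_n(p)=-\frac1n\sum_{i=1}^n\bigl\{y_i\log p(x_i)+(1-y_i)\log(1-p(x_i))\bigr\},$$

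and the roughness penalty, a relative of that of GOOD (1971), is

$$(1.3)\qquad \mathrm{RP}(p)=\int_0^1\frac{|p'|^2}{p(1-p)}=4\|\theta'\|^2,\qquad \theta=\arcsin\sqrt p .$$

Here $\|\cdot\|$ is the $L^2(0,1)$ norm. We take the last expression as the definition, with $\mathrm{RP}(p)=\infty$ unless $\theta$ belongs to the Sobolev space $H^1=H^1(0,1)$. Let $\bar p$ be the solution of

$$(1.4)\qquad \text{minimize}\quad L_n(p)+h^2\,\mathrm{RP}(p)\qquad\text{subject to}\quad \varepsilon\le p\le1-\varepsilon .$$

Errors are measured by the Kullback-Leibler and chi-squared distances,

$$(1.5)\qquad
\begin{aligned}
k(p,q)&=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}, & \Lambda(p,q)&=\int_0^1k(p,q),\\
\chi(p,q)&=\frac{(p-q)^2}{q(1-q)}, & X(p,q)&=\int_0^1\chi(p,q).
\end{aligned}$$

Their discrete versions are $\Lambda_n=\langle k\rangle_n$ and $X_n=\langle\chi\rangle_n$. Note that $\Lambda\le X$.

EGGERMONT and LARICCIA (2003), henceforth EL, pose the problem (1.4) with $\varepsilon=0$, but leave it unresolved when $p_o$ may approach zero or one. They take $\varepsilon=(nh)^{-1}$ instead, and compare $\bar p$ with $p_h=\varepsilon+(1-2\varepsilon)p_o$. Their Main Theorem bounds $\mathbb E\Lambda(p_h,\bar p)$ by $\mathcal O(n^{-2/3}\log n)$ or $\mathcal O(n^{-4/5}\log n)$, according to the smoothness of $p_o$, and they conjecture that the logarithms can be removed.

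We treat both choices of $\varepsilon$, and all those in between. Throughout, $h$ and $\varepsilon$ are deterministic, with

$$(1.6)\qquad 0<h\le1,\qquad nh\ge8A,\qquad 0\le\varepsilon\le(nh)^{-1}.$$

One adjustment cannot be avoided. If $\varepsilon=0$ and all responses vanish, then $\bar p\equiv0$, so that $\mathbb E\Lambda(p_o,\bar p)=\infty$ whenever $0<p_o<1$. (This also affects Theorem (9.3) of EL.) We therefore define

$$(1.7)\qquad \hat p=\begin{cases}\max(\varepsilon,1/n)&\text{if all }y_i=0,\\ 1-\max(\varepsilon,1/n)&\text{if all }y_i=1,\\ \bar p&\text{otherwise.}\end{cases}$$

For $\varepsilon=(nh)^{-1}$, then, $\hat p=\bar p$ is precisely the estimator of EL. With $\theta_o=\arcsin\sqrt{p_o}$, the smoothness classes are

$$(1.8)\qquad
\begin{aligned}
\mathcal P_1(R)&=\{p_o:\ \mathrm{RP}(p_o)\le R\},\\
\mathcal P_2(R)&=\{p_o:\ \theta_o\in H^2,\ \|\theta_o''\|^2\le R,\ \theta_o'(0)=\theta_o'(1)=0\}.
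\end{aligned}$$

(1.9) MAIN THEOREM. *Assume (1.1) and (1.6), and let $s=1$ or $2$. There is a constant $C$, depending only on $A$ and $R$, such that the following hold for all $p_o\in\mathcal P_s(R)$.*

*(a) For every $\varepsilon$ in (1.6), including $\varepsilon=0$,*
$$\mathbb E\,\Lambda(p_o,\hat p)\le C\,\{h^{2s}+(nh)^{-1}\}.$$

*(b) For $\varepsilon=(nh)^{-1}$,*
$$\mathbb E\,X(p_o,\hat p)+\mathbb E\,\Lambda(p_h,\hat p)\le C\,\{h^{2s}+(nh)^{-1}\}.$$

*In particular, the bounds are $\mathcal O(n^{-2/3})$ for $s=1$, $h\asymp n^{-1/3}$, and $\mathcal O(n^{-4/5})$ for $s=2$, $h\asymp n^{-1/5}$.*

Part (b) contains the conjecture of EL, and part (a) covers the problem they left open. For $s=2$, the order of the risk may be replaced by its exact value. Let $Z=\{t: p_o(t)=0\text{ or }1\}$, and let $z=|Z|$ be its Lebesgue measure.

(1.10) THEOREM. *Assume (1.1) and (1.6). Fix $p_o\in\mathcal P_2(R)$, and let $h\asymp n^{-1/5}$ and $nh\varepsilon\to\tau\in[0,1]$. If $\tau=0$, assume also that the boundary $\partial Z$ has measure zero. Then*

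$$(1.11)\qquad \mathbb E\,\Lambda(p_o,\hat p)=8h^4\|\theta_o''\|^2+\frac1{nh}\Bigl\{\frac{1-z}{8\sqrt2}+\tau z\Bigr\}+o(n^{-4/5}).$$

For nonconstant $p_o$, the minimum over $h$ of the leading terms is
$$\tfrac52\,\|\theta_o''\|^{2/5}\Bigl\{\frac{1-z}{8\sqrt2}+\tau z\Bigr\}^{4/5}n^{-4/5}.$$
So, when $|\partial Z|=0$, the truncation of EL multiplies the optimized risk by $\{1+8\sqrt2\,z/(1-z)\}^{4/5}$. This factor is one for $z=0$, and exceeds seven for $z=\frac12$.

(1.12) REMARK. For the rate $n^{-4/5}\log n$, EL assume that $\sqrt{p_o},\sqrt{1-p_o}\in H^2$ and $p_o'(0)=p_o'(1)=0$. This gives $p_o\in\mathcal P_2(R)$ for some $R$, unless $p_o$ equals zero or one at an endpoint where $\theta_o'\ne0$. In that exceptional case, the loss for $h\asymp n^{-1/5}$ is at least of order $n^{-3/5}$ for every sample; see §9. The boundary conditions in (1.8) are thus a necessary correction, both to their theorem and to their conjecture.

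Two further results come with the proofs. Theorem (2.6) is an oracle inequality at the design points, with leading constant one and no assumption on $p_o$. In §10, a penalty on the $m$-th derivative of $\theta$, with truncation, is shown to give the rate $n^{-2m/(2m+1)}$ when $\theta_o\in H^m$.

We briefly place these results in the literature. The exponents are the classical ones, see STONE (1982), and Kullback-Leibler rates free of logarithms can be attained by mixtures over nets, see YANG and BARRON (1999). For general conditional density classes without lower bounds, BILODEAU, FOSTER and ROY (2023) determine the minimax rates up to logarithmic factors. What is new here concerns the penalized likelihood estimator itself, and its exact risk. The usual theory for such estimators, as in COX and O'SULLIVAN (1990) and MAMMEN and VAN DE GEER (1997), penalizes the log-odds, which must then be finite. The same is true of the total variation penalty in VAN DE GEER (2020). In density estimation, HALL (1987) showed how strongly the Kullback-Leibler risk of kernel estimators depends on tail behavior.

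Several ideas are borrowed. The stability approach to risk bounds is that of BOUSQUET and ELISSEEFF (2002), and (2.4) below is the covariance identity of EFRON (2004). The auxiliary predictor (3.7) and its use in §10 are adapted from MOURTADA and GAÏFFAS (2022); see also ROOS and RISSANEN (2008). The inequalities of §4 take the place of the comparison between Good's density estimator and an exponential kernel estimator in EGGERMONT and LARICCIA (1999). The bias bound (2.7) and Lemmas (6.1) and (8.1) follow arguments of EL.

## 2. THE INGREDIENTS OF THE PROOF

This section proves part (a) of the Main Theorem, granting two estimates that are established later.

We begin with conventions. A subscript $i$ denotes evaluation at $x_i$, and $\bar\theta,\hat\theta$ correspond to $\bar p,\hat p$ as in (1.3). The $L^2$ inner product is $(\cdot,\cdot)$, and
$$\|f\|_n^2=\langle f^2\rangle_n,\qquad \|f\|_h^2=\|f\|^2+h^2\|f'\|^2 .$$
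Constants $c$ are absolute, and constants $C$ may depend on $A$ and $R$. Both may change from line to line.

If $p=\sin^2\theta$ and $q=\sin^2\varphi$, with $\theta,\varphi\in[0,\pi/2]$, then Jensen's inequality gives $k(p,q)\ge-2\log\cos(\theta-\varphi)$. Hence

$$(2.1)\qquad (p-q)^2\le(\theta-\varphi)^2\le k(p,q)\le\chi(p,q).$$

For $f,g\in H^1$, the inequality $\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|$ and (1.1) yield

$$(2.2)\qquad \|f\|_\infty^2\le\frac2h\|f\|_h^2,\qquad |\langle fg\rangle_n-(f,g)|\le\frac A{nh}\|f\|_h\|g\|_h .$$

Applying (1.1) to trapezoidal functions shows that the number of design points in an interval $J\subset[0,1]$ differs from $n|J|$ by at most $2A$. In particular, it is at most $\frac54nh$ if $|J|\le h$.

The penalty is convex in $p$. Indeed, it equals $4\|(\sqrt p)'\|^2+4\|(\sqrt{1-p})'\|^2$, and each term is convex by Cauchy-Schwarz. So, for $q_\varepsilon=\varepsilon+(1-2\varepsilon)q$,

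$$(2.3)\qquad \mathrm{RP}(q_\varepsilon)\le\mathrm{RP}(q),\qquad q_\varepsilon\ge(1-\varepsilon)q,\qquad 1-q_\varepsilon\ge(1-\varepsilon)(1-q).$$

**The first step** is to express the risk through covariances. Let $\ell_i(p)$ be the $i$-th term of $nL_n(p)$, and let $\operatorname{logit}p=\log\{p/(1-p)\}$. For deterministic $q$ with $k(p_{o,i},q_i)<\infty$, direct calculation gives

$$(2.4)\qquad
\begin{aligned}
\mathbb E\,k(p_{o,i},\hat p_i)&=k(p_{o,i},q_i)+\mathbb E[\ell_i(\hat p)-\ell_i(q)]+\omega_i,\\
\omega_i&=\mathbb E[(y_i-p_{o,i})\operatorname{logit}\hat p_i].
\end{aligned}$$

The heart of the matter is that, whatever $p_o$ may be,

$$(2.5)\qquad \frac1n\sum_{i=1}^n\omega_i\le\frac c{nh}.$$

This is proved in §§3–5. It has the following consequence.

(2.6) THEOREM. *Assume (1.1) and (1.6). There is an absolute constant $c$ such that, for all functions $p_o,q:[0,1]\to[0,1]$,*
$$\mathbb E\bigl[\Lambda_n(p_o,\hat p)+h^2\mathrm{RP}(\hat p)\bigr]\le\Lambda_n(p_o,q)+h^2\mathrm{RP}(q)+\frac c{nh}.$$

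PROOF. We may suppose that the right side is finite. The function $q_\varepsilon$ is feasible in (1.4), and the adjustment (1.7) raises the objective by at most $2/n$. By (2.3),
$$L_n(\hat p)+h^2\mathrm{RP}(\hat p)\le L_n(q)+h^2\mathrm{RP}(q)+2\varepsilon+2/n .$$
Take expectations, and use (2.4) and (2.5). Q.e.d.

**The second step** concerns the bias term $\beta=h^2\{\mathrm{RP}(p_o)-\mathbb E\,\mathrm{RP}(\hat p)\}$. Write $\Lambda$ for $\Lambda(p_o,\hat p)$, and likewise $\Lambda_n$. For $s=1$ we have $\beta\le Rh^2$. For $s=2$, integration by parts and (2.1) give
$$\mathrm{RP}(p_o)-\mathrm{RP}(\hat p)\le8(\theta_o',\theta_o'-\hat\theta')=8(\theta_o'',\hat\theta-\theta_o)\le8(R\Lambda)^{1/2}.$$
In either case,

$$(2.7)\qquad \beta\le Ch^{2s}+Ch^s(\mathbb E\Lambda)^{1/2}.$$

**The third step** is the passage from sums to integrals. In §6 we show that, for every sample,

$$(2.8)\qquad |\Lambda-\Lambda_n|\le C(nh)^{-1/2}\Lambda^{1/2}.$$

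**To conclude**, take $q=p_o$ in Theorem (2.6), and insert (2.7) and (2.8):
$$\mathbb E\Lambda\le C\{h^{2s}+(nh)^{-1}\}+C\{h^s+(nh)^{-1/2}\}(\mathbb E\Lambda)^{1/2}.$$
Since $0<\hat p<1$ on $[0,1]$, see (4.4), the expectation is finite. Solving the quadratic inequality proves part (a).

Part (b) is proved in §7, and Theorem (1.10) in §8.

## 3. CHANGING ONE RESPONSE

On the arcsine scale, the negative log-likelihood is strongly convex, uniformly up to the boundary. We exploit this in a generality that will also serve in §10.

Let $\mathfrak F$ be a vector space of real functions, and $B$ a nonnegative symmetric bilinear form on $\mathfrak F$. Define $\alpha\in[0,\pi/4)$ by $\sin^2\alpha=\varepsilon$, and consider

$$(3.1)\qquad \text{minimize}\quad L_n(\sin^2\theta)+B(\theta,\theta)\qquad\text{subject to}\quad\theta\in\mathfrak F,\ \ \alpha\le\theta\le\tfrac\pi2-\alpha .$$

Problem (1.4) is the case $\mathfrak F=H^1$, $B(f,g)=4h^2(f',g')$. Half the derivative of $\ell_i(\sin^2\theta)$ with respect to $\theta_i$ is $\psi(y_i,\theta_i)$, where

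$$(3.2)\qquad \psi(1,\theta)=-\cot\theta,\qquad\psi(0,\theta)=\tan\theta,\qquad\text{so that}\quad\frac{\partial\psi}{\partial\theta}\ge1 .$$

For (1.4), the objective is therefore strongly convex on the feasible subset of $H^1$, by (2.2). Being lower semicontinuous, it has a unique minimizer.

In general, a solution $\bar\theta$ with finite objective satisfies, for all feasible $\varphi$,

$$(3.3)\qquad \langle\psi(y,\bar\theta)(\varphi-\bar\theta)\rangle_n+B(\bar\theta,\varphi-\bar\theta)\ge0 .$$

Let $\varrho$ be the least number for which

$$(3.4)\qquad f(x_i)^2\le\varrho\,n\,\{\|f\|_n^2+B(f,f)\}\qquad\text{for all }i\text{ and all }f\in\mathfrak F .$$

This is the largest leverage of the corresponding penalized least-squares smoother.

Denote by $\bar p_i^{\,1}$ and $\bar p_i^{\,0}$ the values of the solution at $x_i$ when $y_i$ is set to one and to zero, the other responses being kept. Both are independent of $y_i$.

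(3.5) LEMMA. *If $\varrho<1$, then $0\le\bar p_i^{\,1}-\bar p_i^{\,0}\le2\varrho/(1-\varrho)$.*

PROOF. Let $\theta^1,\theta^0$ be the two solutions, and put $f=\theta^1-\theta^0$, $a=\theta_i^1$, $b=\theta_i^0$. Finiteness of the objective gives $a>0$ and $b<\pi/2$. Apply (3.3) to each solution, with the other as $\varphi$, and add. By (3.2),
$$\sum_{j\ne i}f_j^2+nB(f,f)\le(\cot a+\tan b)(a-b).$$
By (3.4), the left side is at least $(\varrho^{-1}-1)(a-b)^2$. Since $\cot a+\tan b=\cos(a-b)/(\sin a\cos b)$, we obtain
$$0\le a-b\le\frac{\varrho}{1-\varrho}\cdot\frac1{\sin a\cos b}.$$
Finally, $a\ge b$ implies
$$\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)\le2(a-b)\sin a\cos b .$$
Q.e.d.

For problem (1.4), (2.2) and (1.6) give $\|f\|_n^2+B(f,f)\ge\frac78\|f\|_h^2$. Hence $\varrho\le16/(7nh)\le\frac27$, and

$$(3.6)\qquad 0\le\bar p_i^{\,1}-\bar p_i^{\,0}\le\kappa,\qquad\text{with}\quad\kappa=\frac7{nh}.$$

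We record two devices for later use. The first is the normalized predictor

$$(3.7)\qquad \tilde p_i=\frac{\bar p_i^{\,1}}{1+\bar p_i^{\,1}-\bar p_i^{\,0}},\qquad 1-\tilde p_i=\frac{1-\bar p_i^{\,0}}{1+\bar p_i^{\,1}-\bar p_i^{\,0}} .$$

Like $\bar p_i$, it lies between $\bar p_i^{\,0}$ and $\bar p_i^{\,1}$.

The second is shrinkage on the arcsine scale. Put $\theta_\alpha=\alpha+(1-4\alpha/\pi)\theta_o$ and $p_\alpha=\sin^2\theta_\alpha$. Then $\theta_\alpha$ lies between $\theta_o$ and $\pi/4$, and within $\alpha$ of $\theta_o$. Consequently,

$$(3.8)\qquad
\begin{gathered}
p_o(1-p_o)\le p_\alpha(1-p_\alpha),\qquad |p_\alpha-p_o|\le2\alpha\{p_\alpha(1-p_\alpha)\}^{1/2},\\
k(p_o,p_\alpha)\le4\alpha^2\le\pi^2\varepsilon .
\end{gathered}$$

## 4. A HARNACK INEQUALITY

We return to (1.4), and show that its solution can neither decay quickly nor be small near a success.

Replacing $\bar\theta$ by its linear interpolant at the design points, extended by constants, preserves feasibility and does not increase the objective. So $\bar\theta$ equals this interpolant. Let $\sigma_i$ be its slope on $(x_i,x_{i+1})$, with $\sigma_0=\sigma_n=0$. If $\bar\theta_i<\pi/2-\alpha$, we may raise the value at $x_i$ slightly, and (3.3) gives

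$$(4.1)\qquad 4nh^2(\sigma_i-\sigma_{i-1})\le\psi(y_i,\bar\theta_i)\le\tan\bar\theta_i .$$

(4.2) LEMMA. *Almost everywhere,*
$$|\bar\theta'|\le\frac3{2h}\min(\tan\bar\theta,\cot\bar\theta),\qquad |\bar p'|\le\frac3h\min(\bar p,1-\bar p).$$

PROOF. Suppose that $\sigma_{i-1}=-m<0$. Then $\bar\theta_i<\pi/2-\alpha$; put $T=\tan\bar\theta_i$. Let $j\ge i$ be the first index with $\sigma_j>-m/2$, which exists because $\sigma_n=0$. On $[x_i,x_j]$, the nonnegative function $\bar\theta$ decreases at rate at least $m/2$. Hence $x_j-x_i\le2\bar\theta_i/m\le2T/m$.

Summing (4.1) over the indices $i,\dots,j$ gives
$$2nh^2m\le(2nT/m+2A)\,T .$$
By (1.6), then, $(hm)^2\le T^2+\frac18hmT$, and so $hm\le\frac32T$. On $[x_{i-1},x_i]$ we have $T\le\tan\bar\theta$. This proves the bound by $\tan\bar\theta$ for negative slopes.

The reflection $t\mapsto1-t$ covers positive slopes, and interchanging successes and failures gives the bound by $\cot\bar\theta$. The second inequality follows from $\bar p'=2\bar\theta'\sin\bar\theta\cos\bar\theta$. Q.e.d.

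(4.3) LEMMA. *Let $J\subset[0,1]$ be a closed interval of length at most $h$ that contains $N$ successes. Then $N\le c_0\,nh\,\min_J\bar p$, with $c_0=600$.*

PROOF. Assume $N\ge1$, and let $M=\max_J\bar p$. By Lemma (4.2), $M\le e^3\min_J\bar p$. If $M\ge\frac12$, then $N\le\frac54nh\le\frac52nhM$.

Otherwise, (4.1) applies at all the design points $x_i,\dots,x_j$ in $J$. Put $T=\max_J\tan\bar\theta$, so that $T^2\le2M$. Each success has $\psi\le-1/T$, and each failure has $\psi\le T$. Summing (4.1) and using Lemma (4.2), we find
$$N/T\le\tfrac54nhT+4nh^2(|\sigma_{i-1}|+|\sigma_j|)\le\tfrac{53}4nhT .$$
Thus $N\le27nhM$, and $27e^3<600$. Q.e.d.

The two lemmas, their counterparts for failures, and (1.7) show that for every sample,

$$(4.4)\qquad \min(\hat p,1-\hat p)\ge\frac{e^{-3/h}}{c_0nh},\qquad|(\operatorname{logit}\hat p)'|\le\frac6h .$$

## 5. THE COVARIANCES AND ISOLATED SUCCESSES

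We now prove (2.5). Define $\hat p_i^{\,1},\hat p_i^{\,0}$ in the same way as $\bar p_i^{\,1},\bar p_i^{\,0}$, and put
$$r_i=\log_+\frac{\hat p_i^{\,1}}{\hat p_i^{\,0}},\qquad r_i^*=\log_+\frac{1-\hat p_i^{\,0}}{1-\hat p_i^{\,1}},$$
where $\log_+=\max(\log,0)$. These variables are independent of $y_i$. Conditioning on the other responses gives

$$(5.1)\qquad
\begin{aligned}
\omega_i&=p_{o,i}(1-p_{o,i})\,\mathbb E[\operatorname{logit}\hat p_i^{\,1}-\operatorname{logit}\hat p_i^{\,0}]\\
&\le(1-p_{o,i})\,\mathbb E[y_ir_i]+p_{o,i}\,\mathbb E[(1-y_i)r_i^*].
\end{aligned}$$

By symmetry, it is enough to study the first term. For a success at $x_i$, let $d_i$ be the distance to the nearest other success, with $d_i=1$ if there is none.

(5.2) LEMMA. *If $y_i=1$, then*
$$r_i\le\frac c{nh\,\bar p_i}+\frac{3d_i}h .$$
*If moreover $\varepsilon>0$, then also $r_i\le c\,\{1-\log(nh\varepsilon)\}/(nh\,\bar p_i)$.*

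PROOF. By (1.7), $\hat p_i^{\,1}\le\bar p_i^{\,1}=\bar p_i$ and $\hat p_i^{\,0}\ge\bar p_i^{\,0}$. If $\bar p_i\ge2\kappa$, then (3.6) gives
$$r_i\le\frac{\kappa}{\bar p_i-\kappa}\le\frac{2\kappa}{\bar p_i},$$
which implies both claims.

Suppose that $\bar p_i<2\kappa$. We have
$$\hat p_i^{\,0}\ge\frac{e^{-3d_i/h}}{c_0nh}.$$
Indeed, if there is another success, this follows from Lemmas (4.2) and (4.3), applied to the data with $y_i$ set to zero. If there is none, it follows from $\hat p_i^{\,0}\ge1/n$. Hence $r_i\le\log(14c_0)+3d_i/h$. Using $\hat p_i^{\,0}\ge\varepsilon$ instead gives $r_i\le\log14-\log(nh\varepsilon)$. Since $1<2\kappa/\bar p_i$, both claims follow. Q.e.d.

Partition $[0,1]$ into $\lceil1/h\rceil$ *cells* of equal length, which lies between $h/2$ and $h$. For $U\subset[0,1]$, let $N(U)$ be the number of cells that contain a success located in $U$. By Lemma (4.3),

$$(5.3)\qquad \sum_{x_i\in U,\ y_i=1}\frac1{nh\,\bar p_i}\le c_0N(U)\le\frac{2c_0}h .$$

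Each $d_i$ except the last is at most the gap to the next success, so that $\sum_{y_i=1}d_i\le2$. Lemma (5.2) now gives, for every sample,

$$(5.4)\qquad \sum_{i=1}^ny_ir_i\le\frac ch .$$

Together with (5.1), this proves (2.5).

## 6. SUMS AND INTEGRALS

The quadrature error is governed by the variation of $k(p,q)$.

(6.1) LEMMA. *Let $\mathrm{RP}(p)$ and $\mathrm{RP}(q)$ be finite, with $0<q<1$ on $[0,1]$. Put $L=\max_{[0,1]}\log\frac1{q(1-q)}$. Then*
$$\|\{k(p,q)\}'\|_1^2\le c\,\bigl\{L\,\mathrm{RP}(p)+\|(\operatorname{logit}q)'\|^2\bigr\}\,\Lambda(p,q).$$

PROOF. Write $p=\sin^2\theta$. The entropy of $\sin^2\theta$ is a continuously differentiable function of $\theta\in[0,\pi/2]$. So $k(p,q)$ is absolutely continuous, with derivative
$$2\theta'\{p(1-p)\}^{1/2}(\operatorname{logit}p-\operatorname{logit}q)+(q-p)(\operatorname{logit}q)',$$
the first term being zero where $p\in\{0,1\}$.

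For $r\ge0$,
$$r\log^2r\le c\,(1+\log_+r)(r\log r+1-r),$$
because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Apply this with $r=p/q$ and with $r=(1-p)/(1-q)$. As $L>1$, we get
$$p(1-p)(\operatorname{logit}p-\operatorname{logit}q)^2\le2p\log^2\frac pq+2(1-p)\log^2\frac{1-p}{1-q}\le cL\,k(p,q).$$
The lemma follows from (2.1) and Cauchy-Schwarz. Q.e.d.

Take $p=p_o$ and $q=\hat p$. In both smoothness classes, $\mathrm{RP}(p_o)\le4R$. By (4.4), $L\le c(h^{-1}+\log n)$, and hence

$$(6.2)\qquad \|\{k(p_o,\hat p)\}'\|_1\le C(h^{-2}+\log n)^{1/2}\Lambda(p_o,\hat p)^{1/2}.$$

Since $n^{-2}(h^{-2}+\log n)\le2/(nh)$, (1.1) yields (2.8). This completes the proof of part (a).

## 7. THE CHI-SQUARED DISTANCE

Here $\varepsilon=(nh)^{-1}$, so that $\hat p=\bar p$. We use convexity in $p$ rather than in $\theta$.

PROOF OF PART (b) OF THE MAIN THEOREM. Differentiate $L_n$ at $\hat p$ in the direction of $p_h$. The optimality of $\hat p$, the convexity of RP and (2.3) give
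$$\Bigl\langle\frac{y\,p_h}{\hat p}+\frac{(1-y)(1-p_h)}{1-\hat p}\Bigr\rangle_n\le1+h^2\{\mathrm{RP}(p_o)-\mathrm{RP}(\hat p)\}.$$
By (2.3), (3.6) and (3.7), the expectation of the $i$-th term on the left is at least
$$(1-\varepsilon)\,\mathbb E\Bigl[\frac{p_{o,i}^2}{\bar p_i^{\,1}}+\frac{(1-p_{o,i})^2}{1-\bar p_i^{\,0}}\Bigr]\ge\frac{1-\varepsilon}{1+\kappa}\,\bigl\{1+\mathbb E\,\chi(p_{o,i},\tilde p_i)\bigr\}.$$
Therefore, by (2.7) and part (a),
$$\mathbb E\,X_n(p_o,\tilde p)\le\frac{(1+\kappa)(1+\beta)}{1-\varepsilon}-1\le C\{h^{2s}+(nh)^{-1}\}.$$

Put $V=\hat p(1-\hat p)\ge\varepsilon/2$. Since $|\tilde p_i-\hat p_i|\le\kappa=7\varepsilon$, we have $\tilde p_i(1-\tilde p_i)\le15V_i$, and so
$$\chi(p_{o,i},\hat p_i)\le30\,\chi(p_{o,i},\tilde p_i)+4\kappa^2/\varepsilon .$$
This gives the required bound for $\mathbb E\,X_n(p_o,\hat p)$.

To pass to the integral, drop the arguments $(p_o,\hat p)$. Lemma (4.2) gives $|V'|\le|\hat p'|\le6V/h$. As $|p_o'|\le|\theta_o'|$,
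$$|\chi'|=\Bigl|\frac{2(p_o-\hat p)(p_o'-\hat p')}V-\frac{\chi V'}V\Bigr|\le2(2nh\chi)^{1/2}|\theta_o'|+\frac{12}h+\frac{6\chi}h .$$
By (1.1) and (1.6),
$$X\le X_n+C(h/n)^{1/2}X^{1/2}+C(nh)^{-1}+\tfrac34X,$$
whence $X\le8X_n+C/(nh)$.

Finally, $|p_h-p_o|\le\varepsilon$ implies $k(p_h,\hat p)\le\chi(p_h,\hat p)\le2\chi(p_o,\hat p)+4\varepsilon$. Q.e.d.

## 8. THE EXACT RISK

We prove Theorem (1.10) by linearizing the estimator where $p_o$ stays away from zero and one, and localizing the arguments of §§2 and 5 elsewhere. Note that $(nh)^{-1}\asymp h^4$.

If $p_o\equiv0$ or $p_o\equiv1$, then (1.11) is immediate from (1.7). We exclude these cases, so that the probability that all responses are equal is exponentially small. In this section, constants may depend on $p_o$ and on the sequences $h$ and $\varepsilon$.

(8.1) LEMMA. *Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with $\mathbb E\zeta_i^2\le C$ and $\zeta_i^2\le Cn$. Put*
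$$W(\zeta)=\sup\{|\langle\zeta f\rangle_n|:\ \|f\|_h\le1\}.$$
*Then $\mathbb E\,W(\zeta)^4=\mathcal O((nh)^{-2})$.*

PROOF. By (2.2), evaluation at $x_i$ is represented in $(H^1,\|\cdot\|_h)$ by an element $\mathfrak R_i$ with $\|\mathfrak R_i\|_h^2\le2/h$. Then $W(\zeta)=\|\sum_iY_i\|_h$, where $Y_i=\zeta_i\mathfrak R_i/n$. Expanding the fourth power gives
$$\mathbb E\,W(\zeta)^4\le3\Bigl(\sum_i\mathbb E\|Y_i\|_h^2\Bigr)^2+\sum_i\mathbb E\|Y_i\|_h^4,$$
and both terms are of the stated order. Q.e.d.

**A fourth moment.** Let $e=\hat\theta-\theta_o$. We claim that

$$(8.2)\qquad \mathbb E\|e\|_h^4=\mathcal O(h^8).$$

Define $\gamma\in(0,\pi/4)$ by $\sin^2\gamma=(nh)^{-1}$, and define $\theta_\gamma,p_\gamma$ as in (3.8), with $\gamma$ in place of $\alpha$. Then $\theta_\gamma$ is feasible. Put $u=\bar\theta-\theta_\gamma$ and $V_\gamma=p_\gamma(1-p_\gamma)$. From (3.2), (3.3) and integration by parts,
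$$\tfrac78\|u\|_h^2\le\|u\|_n^2+4h^2\|u'\|^2\le\bigl\langle(y-p_\gamma)V_\gamma^{-1/2}u\bigr\rangle_n+4h^2(\theta_\gamma'',u).$$
By (3.8), the variables $\zeta_i=(y_i-p_{o,i})V_{\gamma,i}^{-1/2}$ have variance at most one, and they satisfy $\zeta_i^2\le2nh$. Also, $|p_o-p_\gamma|V_\gamma^{-1/2}\le2\gamma=\mathcal O(h^2)$. Thus $\|u\|_h\le C\{W(\zeta)+h^2\}$. Since $\|\theta_\gamma-\theta_o\|_h$ and $\|\hat\theta-\bar\theta\|_h$ are $\mathcal O(h^2)$, Lemma (8.1) proves (8.2).

Let $\Omega$ be the event that the responses are not all equal and $\|e\|_\infty\le h^{1/8}$. By (2.2) and (8.2), $\mathbb P[\Omega^c]=\mathcal O(h^{11/2})$. By (4.4), $k(p_o,\hat p)\le C/h$. So $\Omega^c$ contributes only $o(h^4)$ to the risk.

Now fix $0<\delta<\frac18$, and put $\mu=\min(p_o,1-p_o)$. Choose Lipschitz functions $v,w\ge0$ with $v^2+w^2=1$, such that $v=0$ where $\mu\le\delta$ and $w=0$ where $\mu\ge2\delta$.

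**The interior.** We show that

$$(8.3)\qquad \mathbb E\int_0^1v^2k(p_o,\hat p)=8h^4\|v\theta_o''\|^2+\frac{\|v\|^2}{8\sqrt2\,nh}+o(h^4).$$

Constants in this step may depend on $\delta$. Let $G=\{\mu\ge\delta\}$. For $x_i\in G$, put
$$\xi_i=\frac{y_i-p_{o,i}}{\{p_{o,i}(1-p_{o,i})\}^{1/2}},\qquad\eta_i=\frac{y_i}{p_{o,i}}+\frac{1-y_i}{1-p_{o,i}}-2,$$
and put $\xi_i=\eta_i=0$ otherwise. These variables are bounded and centered, and $\mathbb E\xi_i^2=1$ for $x_i\in G$.

Let $b=\sqrt2\,h$ and $a(f,\varphi)=(f,\varphi)+b^2(f',\varphi')$. Define $g\in H^1$ by
$$a(g,\varphi)=\tfrac12\langle\xi\varphi\rangle_n+2h^2(\theta_o'',\varphi)\qquad\text{for all }\varphi\in H^1 .$$
By Lemma (8.1), $\mathbb E\|g\|_h^4=\mathcal O(h^8)$.

On $\Omega$, for large $n$, the constraints are inactive on $G$. So, for $\varphi\in H^1$ vanishing outside $G$,
$$\langle\psi(y,\hat\theta)\varphi\rangle_n+4h^2(\hat\theta',\varphi')=0 .$$
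For $x_i\in G$, Taylor's formula gives $\psi(y_i,\hat\theta_i)=-\xi_i+(2+\eta_i)e_i+\mathcal O(e_i^2)$. With $f=e-g$, it follows that
$$a(f,\varphi)=(e,\varphi)-\langle e\varphi\rangle_n-\tfrac12\langle\eta e\varphi\rangle_n+\mathcal O(\langle e^2|\varphi|\rangle_n).$$
By (2.2), $\|e\varphi\|_h\le ch^{-1/2}\|e\|_h\|\varphi\|_h$. Hence $|a(f,\varphi)|\le D\|\varphi\|_h$, where
$$D=C\bigl\{h^4+h^{-1/2}W(\eta)+h^{-1/2}\|e\|_h\bigr\}\|e\|_h,\qquad\mathbb ED^2=\mathcal O(h^7).$$

Take $\varphi=v^2f$, and use the identity $a(vf,vf)=a(f,v^2f)+b^2\|v'f\|^2$. This gives
$$\mathbb E[\mathbf 1_\Omega\|vf\|^2]\le C\,\mathbb E\bigl[D\|f\|_h+h^2\|f\|^2\bigr]=\mathcal O(h^{11/2}).$$
On $\Omega$, we have $k(p_o,\hat p)=2e^2\{1+\mathcal O(h^{1/8})\}$ uniformly on $G$. The left side of (8.3) therefore equals $2\,\mathbb E\|vg\|^2+o(h^4)$.

The reproducing kernel for $a$ is the Neumann Green's function
$$K(x,t)=\frac{\cosh(\min(x,t)/b)\,\cosh((1-\max(x,t))/b)}{b\sinh(1/b)},$$
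and
$$g=\frac1{2n}\sum_i\xi_iK(x_i,\cdot)+2h^2K\theta_o'' .$$
The integral operator $K$ multiplies $\cos\pi jt$ by $(1+b^2\pi^2j^2)^{-1}$, so $K\theta_o''\to\theta_o''$ in $L^2$.

Next, $b\|vK(x,\cdot)\|^2\le bK(x,x)$ is uniformly bounded. For $x$ in a compact subset of $(0,1)$, the kernel differs from $(2b)^{-1}\exp(-|x-t|/b)$ by an exponentially small amount. So $b\|vK(x,\cdot)\|^2\to v(x)^2/4$, uniformly on such sets. With (1.1), we obtain
$$\mathbb E\|vg\|^2=4h^4\|v\theta_o''\|^2+\frac{\|v\|^2}{16nb}+o(h^4),$$
which proves (8.3).

**Near zero and one.** Write $o_\delta(1)$ for a quantity whose absolute value has a limit superior, as $n\to\infty$, that tends to zero with $\delta$. We show that

$$(8.4)\qquad nh\,\mathbb E\int_0^1w^2k(p_o,\hat p)=\tau z+o_\delta(1).$$

The lower bound is clear, since $w=1$ and $k(p_o,\hat p)\ge\varepsilon$ on $Z$.

For the upper bound, put $u=\hat\theta-\theta_\alpha$. The function $\hat\theta-w^2u$ is feasible. If the responses are not all equal, then (3.3) and the convexity of $\ell_i$ in $\theta$ give
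$$\frac1n\sum_iw_i^2\{\ell_i(\hat p)-\ell_i(p_\alpha)\}\le-8h^2(\hat\theta',(w^2u)')\le8h^2\|w'u\|^2+8h^2\|w\theta_o''\|\,\|u\| .$$
In the last step, we integrated the term containing $\theta_\alpha'$ by parts, and used $u'(w^2u)'\ge-(w'u)^2$. If the responses are all equal, the left side is at most $2/n$.

By (8.2), $\mathbb E\|u\|^2=\mathcal O(h^4)$. The derivative of an absolutely continuous function vanishes almost everywhere on each level set. Hence $\theta_o'=\theta_o''=0$ almost everywhere on $Z$, and $\|w\theta_o''\|\to0$ as $\delta\to0$. Now (2.4) gives

$$(8.5)\qquad nh\,\mathbb E\langle w^2k(p_o,\hat p)\rangle_n\le nh\,\langle w^2k(p_o,p_\alpha)\rangle_n+h\sum_iw_i^2\omega_i+o_\delta(1).$$

The two averages may be replaced by integrals. For the one on the left, (1.1), (6.2) and part (a) bound the expected error by $\mathcal O(h/n)=o(h^4)$. The one on the right vanishes if $\varepsilon=0$. Otherwise, Lemma (6.1) applies with $L+\|(\operatorname{logit}p_\alpha)'\|^2\le C/\varepsilon$ and $\Lambda(p_o,p_\alpha)\le\pi^2\varepsilon$, and the error is $\mathcal O(1/n)=o(h^4)$. Moreover, by (3.8),
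$$nh\int_0^1w^2k(p_o,p_\alpha)\le-nh\,z\log(1-\varepsilon)+\pi^2\,|\{0<\mu<2\delta\}|=\tau z+o_\delta(1).$$

It remains to bound $h\sum_iw_i^2\omega_i$ from above by $o_\delta(1)$. By (5.1) and symmetry, we need only consider
$$h\sum_iw_i^2(1-p_{o,i})\,\mathbb E[y_ir_i].$$
The points with $p_{o,i}>1-2\delta$ contribute at most $c\delta$, by (5.4). All other contributing points lie in $U=\{0<p_o<2\delta\}$. In view of Lemma (5.2) and (5.3), it suffices to prove that

$$(8.6)\qquad h\,\mathbb EN(U)=o_\delta(1)$$

and, when $\tau=0$, that

$$(8.7)\qquad \mathbb E\sum_{x_i\in U,\ y_i=1}d_i=o_\delta(1).$$

Let $P_n(t)$ be the probability that the cell containing $t$ has a success located in $U$. Then $h\,\mathbb EN(U)\le2\int_0^1P_n$. If $p_o(t)>2\delta$, then $P_n(t)=0$ for large $n$. For almost every $t$ with $p_o(t)=0$, we have $\theta_o'(t)=\theta_o''(t)=0$, so that $\theta_o(x)=o((x-t)^2)$. At such $t$,
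$$P_n(t)\le\tfrac54nh\max_{|x-t|\le h}\theta_o(x)^2=o(nh^5)=o(1).$$
By dominated convergence, $\limsup_n\int_0^1P_n\le|\{0<p_o\le2\delta\}|$, and (8.6) follows.

For (8.7), fix $\rho\in(0,1)$. Cover $U$ by finitely many relatively open intervals of length at most $\rho$, each of which meets $U$. Each has a subinterval on which $p_o$ is bounded away from zero. So, with probability tending to one, each contains two successes, and then $d_i\le\rho$ for every success in $U$. In that event, the intervals $(x_i-d_i/2,\,x_i+d_i/2)$ belonging to these successes are disjoint and lie within distance $\rho$ of $U$.

The sum in (8.7) never exceeds two. Letting $n\to\infty$ and then $\rho\to0$, we see that the limit superior of its expectation is at most $|\overline U|$. Since $\overline U\subset\{0<p_o\le2\delta\}\cup\partial Z$ and $|\partial Z|=0$, this proves (8.7), and with it (8.4).

**Finally**, add (8.3) and (8.4), and let $\delta\to0$. Then $\|v\|^2\to1-z$ and $\|v\theta_o''\|\to\|\theta_o''\|$, which gives (1.11). Q.e.d.

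## 9. THE BOUNDARY CONDITIONS

We justify Remark (1.12). Here $p_h=(nh)^{-1}+\{1-2(nh)^{-1}\}p_o$, as before.

(9.1) THEOREM. *Assume (1.1) and (1.6), with $h\asymp n^{-1/5}$. Let $\sqrt{p_o},\sqrt{1-p_o}\in H^2$ and $p_o'(0)=p_o'(1)=0$. Then either $p_o\in\mathcal P_2(R)$ for some $R$, or there is a $c_1>0$ such that, for all large $n$ and every sample,*
$$\min\{\Lambda(p_o,\hat p),\,\Lambda(p_h,\hat p)\}\ge c_1n^{-3/5}.$$
*The second alternative occurs for $p_o(t)=\sin^2(t-t^2/2)$.*

PROOF. We have
$$\theta_o=\tfrac\pi4+\arcsin\bigl\{(\sqrt{p_o}-\sqrt{1-p_o}\,)/\sqrt2\bigr\}.$$
The argument of the arcsine has modulus at most $1/\sqrt2$, so $\theta_o\in H^2$.

Suppose that $\theta_o'$ does not vanish at some endpoint. Since $p_o'=\theta_o'\sin2\theta_o$, the value of $p_o$ there is zero or one. By symmetry, assume $\theta_o(0)=0$ and $\theta_o'(0)=m>0$. Uniformly on $[0,h]$, both $\sqrt{p_o}$ and $\sqrt{p_h}$ equal $mt+o(h)$, because they differ by at most $(nh)^{-1/2}=\mathcal O(h^2)$.

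By Lemma (4.2), $\sqrt{\hat p}$ varies on $[0,h]$ by a factor of at most $e^{3/2}<5$. If its maximum there is at most $mh/2$, then it differs from $mt$ by at least $mh/4$ on $[3h/4,h]$. Otherwise, it exceeds $mh/10$ throughout $[0,h]$, and differs from $mt$ by at least $mh/20$ on $[0,h/20]$. By (2.1), $k(p,q)\ge(\sqrt p-\sqrt q)^2$. So both losses are at least of order $h^3$.

The example satisfies the hypotheses, and has $\theta_o'(0)=1$. Q.e.d.

## 10. OTHER PENALTIES

When $\varepsilon>0$, Lemma (3.5) alone gives a risk bound, for any design and any quadratic penalty on the arcsine scale that annihilates constants.

(10.1) THEOREM. *Consider (3.1) for an arbitrary design, with $0<\varepsilon\le\frac14$. Suppose that $\mathfrak F$ contains $\theta_o$ and the constants, that $B(1,1)=0$, and that a solution $\bar\theta$ exists for every sample. If $\varrho<1$ and $\kappa=2\varrho/(1-\varrho)$, then $\bar p=\sin^2\bar\theta$ satisfies*
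$$\mathbb E\bigl[\Lambda_n(p_o,\bar p)+2B(\bar\theta,\bar\theta)\bigr]\le2B(\theta_o,\theta_o)+20\varepsilon+2\kappa+2\kappa^2/\varepsilon .$$

PROOF. Conditioning on the other responses and using (3.7), we get
$$\mathbb E[\ell_i(\bar p)-\ell_i(p_o)]=\mathbb E\bigl[k(p_{o,i},\tilde p_i)-\log(1+\bar p_i^{\,1}-\bar p_i^{\,0})\bigr]\ge\mathbb E\,k(p_{o,i},\tilde p_i)-\kappa .$$
Compare $\bar\theta$ with the feasible function $\theta_\alpha$, for which $B(\theta_\alpha,\theta_\alpha)\le B(\theta_o,\theta_o)$. By (3.8),
$$\mathbb E\bigl[\Lambda_n(p_o,\tilde p)+B(\bar\theta,\bar\theta)\bigr]\le B(\theta_o,\theta_o)+\pi^2\varepsilon+\kappa .$$
For $p\in[0,1]$ and $q,r\in(0,1)$, Jensen's inequality gives
$$k(p,r)-2k(p,q)\le\log\Bigl\{\frac{q^2}r+\frac{(1-q)^2}{1-r}\Bigr\}\le\chi(q,r).$$
Apply this with $q=\tilde p_i$ and $r=\bar p_i$, noting that $\chi(\tilde p_i,\bar p_i)\le2\kappa^2/\varepsilon$. Q.e.d.

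(10.2) COROLLARY. *Assume (1.1), and let $\theta_o\in H^m$ for an integer $m\ge1$. In (3.1), take $\mathfrak F=H^m$, $B(f,f)=h^{2m}\|f^{(m)}\|^2$, $h\asymp n^{-1/(2m+1)}$ and $\varepsilon=(nh)^{-1}$. Then*
$$\mathbb E\,\Lambda(p_o,\bar p)=\mathcal O\bigl(n^{-2m/(2m+1)}\bigr).$$

PROOF. We use the standard interpolation inequality
$$\|f\|_h^2\le c_m\{\|f\|^2+h^{2m}\|f^{(m)}\|^2\},\qquad 0<h\le1,$$
see ADAMS and FOURNIER (2003), Chapter 5. Minimizing sequences are bounded in $H^m$, so a solution exists. By (2.2),
$$\|f\|_n^2+B(f,f)\ge\{c_m^{-1}-A/(nh)\}\|f\|_h^2,$$
and so $\varrho=\mathcal O((nh)^{-1})$. Theorem (10.1) gives $\mathbb E\Lambda_n(p_o,\bar p)=\mathcal O(h^{2m})$ and $\mathbb E\|\bar\theta^{(m)}\|^2=\mathcal O(1)$. As $\bar\theta$ is bounded, also $\mathbb E\|\bar\theta'\|^2=\mathcal O(1)$.

Now apply Lemma (6.1), with $L\le\log(2nh)$ and $\|(\operatorname{logit}\bar p)'\|^2\le8nh\|\bar\theta'\|^2$. Together with (1.1), it gives
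$$\Lambda(p_o,\bar p)\le2\Lambda_n(p_o,\bar p)+\mathcal O\bigl(n^{-2}\{\log n+nh\|\bar\theta'\|^2\}\bigr).$$
The last term has expectation $\mathcal O(1/n)$. Q.e.d.
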